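\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{A Short Pathwise Convergence Proof of UAdam for Non-Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The UAdam framework of Jiang, Liu, Xu and Mandic covers Adam, NAdam and many of their variants. Its main theorem bounds the average expected squared gradient norm by $\mathcal{O}(1/T)+\mathcal{O}((1-\beta)D_0)$, where $\beta$ is the momentum factor and $D_0$ is the additive noise level. We prove this theorem with neither a variance recursion nor a Lyapunov function. The search direction is a fixed average of delayed stochastic gradients. Over the whole trajectory, the triangle inequality bounds the effect of the delay by a term that the descent inequality cancels. The result is a deterministic bound on the gradients in terms of the averaged noise, and probability enters only through the orthogonality of the noise terms. The proof also replaces the three original stepsize conditions by a single weaker one, and no term of the final bound is larger than before.
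\end{abstract}

\end{frontmatter}

\section{Introduction}

Training a neural network is usually modeled as the problem
\begin{equation}\label{problem}
	\min_{x\in\R^d} f(x)=\E_{\xi\sim\PP}\left[f(x,\xi)\right],
\end{equation}
where $f$ is smooth and non-convex, and only stochastic gradients are available. Adam \cite{Adam} and its relatives, among them AMSGrad \cite{Reddi}, AdaBound \cite{AdaBound} and NAdam \cite{NAdam}, move along an average of past stochastic gradients, with a separate learning rate in each coordinate. Two features complicate their analysis. The average lags behind the current gradient, and the learning rate is correlated with the noise.

Jiang \emph{et al.} \cite{UAdam} gathered these methods into one algorithm, UAdam, in which a parameter $\lambda$ selects the type of momentum and the learning rates are arbitrary within an interval $[\eta_l,\eta_u]$. Their main result, \cite[Theorem 4.1]{UAdam}, gives an $\mathcal{O}(1/T)$ rate up to a noise floor that shrinks as the momentum factor approaches one. The purpose of this paper is to give a simpler proof of that result.

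\subsection{Related work}

The simplest earlier analysis of this class that we know of is due to Guo \emph{et al.} \cite{guo}, and treats Heavy Ball momentum ($\lambda=0$). The proof in \cite{UAdam} extends it to all $\lambda$. Both rest on the variance recursion of Wang \emph{et al.} \cite{Wangmengdi}, which relates the conditional mean squared error of the momentum to its value one step earlier. The recursion is summed, the gradient at $x_{t+1}$ that it introduces is moved back to $x_t$, and the outcome is inserted into a descent inequality. Three stepsize conditions then make the coefficients of the leftover sums non-positive. For $\lambda>0$, the momentum and the current stochastic gradient are carried through these steps separately. A recursion of this kind can also be built into a Lyapunov function, as Li \emph{et al.} \cite{LiRakhlin} do for deterministic Adam.

Our proof starts from a different known idea, which is to split the error of the momentum into averaged noise and lag. Cutkosky and Mehta \cite{Cutkosky} used this splitting for normalized SGD, where the lag is easy to bound because every step has a prescribed length. Liu \emph{et al.} \cite[Lemmas 1 and 2]{LiuGaoYin} used it for momentum SGD with non-adaptive stepsizes, and controlled the lag through an auxiliary iterate and a Lyapunov function involving all past steps. The weights we use are those of the quasi-hyperbolic momentum of Ma and Yarats \cite{QHM}. Bounding a stale gradient by the intervening steps is standard for delayed SGD; see, e.g., Stich and Karimireddy \cite{Stich}. Finally, our descent step uses the same polarization identity as \cite{guo,UAdam}, but keeps the negative term as a squared step length, as in the analysis of PAGE \cite{PAGE}.

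What we add is to combine these ingredients in the $\ell_2$ norm over the whole trajectory, before any expectation is taken. In this norm the lag costs one triangle inequality and then cancels, however the learning rates depend on the noise. Table \ref{table:proofs} compares the proofs.

\begin{table}[h]
	\caption{Convergence proofs for Adam-type methods with bounded learning rates.}
	\label{table:proofs}
	\centering
	\small
	\begin{tabular}{l c c c}
		\toprule
		\textbf{Proof} & \textbf{Momentum} & \textbf{Main tool} & \textbf{Stepsize conditions}\\
		\midrule
		Guo \emph{et al.} \cite{guo} & $\lambda=0$ & variance recursion & three\\
		Jiang \emph{et al.} \cite{UAdam} & all $\lambda$ & variance recursion & three\\
		This paper & all $\lambda$ & triangle inequality & one\\
		\bottomrule
	\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
	\item We derive \cite[Theorem 4.1]{UAdam}, including the explicit bound at the end of its proof, from one deterministic inequality and the Pythagorean theorem. No lemma from the papers above is assumed.
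	\item Our only stepsize condition is $2L\eta_u\leq1-\beta$, where $L$ is the smoothness constant. For a given ratio $\eta_u/\eta_l$, this admits learning rates larger than those of \cite{UAdam} by a factor of at least $\sqrt{\eta_u/\eta_l}$.
	\item The deterministic inequality assumes nothing about the noise. The case of biased gradients, which \cite{UAdam} leaves for future work, therefore follows in a few more lines.
\end{itemize}

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:algorithm} writes the UAdam direction as a weighted average. Section \ref{sec:results} contains the proof and its consequences, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm. Products, quotients and square roots of vectors are taken coordinate by coordinate. The stochastic gradient drawn at $x_t$ is $g_t$, and $\E_t$ is the expectation given $g_1,\ldots,g_{t-1}$. The true gradient, the noise and the step are
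\[
	G_t=\nabla f(x_t),\qquad \varepsilon_t=g_t-G_t,\qquad s_t=x_{t+1}-x_t.
\]
For a horizon $T\geq1$ and a sequence $u=(u_t)$ in $\R^d$, we put
\[
	\|u\|_T=\Big(\sum_{t=1}^T\|u_t\|^2\Big)^{1/2},
\]
which is the Euclidean norm of $(u_1,\ldots,u_T)\in\R^{dT}$.

The assumptions below, together with Assumption \ref{ass:bound}, are those of \cite{UAdam}.

\begin{assumption}\label{ass:smooth}
	We have $f\geq f_\ast$ for some $f_\ast\in\R$, and $\|\nabla f(x)-\nabla f(y)\|\leq L\|x-y\|$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}\label{ass:unbiased}
	For every $t\geq1$, $\E_t[\varepsilon_t]=0$.
\end{assumption}

\begin{assumption}\label{ass:weak}
	There are $D_0,D_1\geq0$ such that $\E_t\|\varepsilon_t\|^2\leq D_0+D_1\|G_t\|^2$ for every $t\geq1$.
\end{assumption}

Under Assumption \ref{ass:smooth}, integrating $\nabla f$ along the segment from $x_t$ to $x_{t+1}$ gives the usual descent inequality \cite[Lemma 1.2.3]{Nesterov}
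\begin{equation}\label{eq:smooth}
	f(x_{t+1})\leq f(x_t)+\langle G_t,s_t\rangle+\frac L2\|s_t\|^2.
\end{equation}

\section{UAdam as an average of delayed gradients}\label{sec:algorithm}

\subsection{The algorithm and its learning rate}

Algorithm \ref{alg} recalls the method. The choice $\lambda=0$ gives Heavy Ball momentum, as in Adam, and $\lambda=1$ gives Nesterov momentum, as in NAdam.

\begin{algorithm}[H]
	\caption{UAdam \cite{UAdam}}
	\label{alg}
	\begin{algorithmic}[1]
		\Require $\beta\in[0,1)$, $\lambda\in[0,1/(1-\beta)]$, $\tilde\lambda=(1-\beta)\lambda$, a fixed $x_1\in\R^d$, $m_0=0$
		\For{$t=1,\ldots,T$}
		\State $g_t=\nabla f(x_t,\xi_t)$
		\State $m_t=\beta m_{t-1}+(1-\beta)g_t$
		\State $\bar m_t=(1-\tilde\lambda)m_t+\tilde\lambda g_t$
		\State $\eta_t=h_t(g_1,\ldots,g_t)\in\R^d$
		\State $x_{t+1}=x_t-\eta_t\bar m_t$
		\EndFor
	\end{algorithmic}
\end{algorithm}

The measurable maps $h_t$ encode the second-order moment. They are subject to one restriction only.

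\begin{assumption}\label{ass:bound}
	There are constants $0<\eta_l\leq\eta_u$ such that every coordinate of every $\eta_t$ lies in $[\eta_l,\eta_u]$.
\end{assumption}

\subsection{The momentum weights}

Let $\gamma=\beta(1-\tilde\lambda)$, so that
\begin{equation}\label{eq:gamma}
	0\leq\gamma\leq\beta,\qquad 1-\gamma=(1-\beta)(1+\beta\lambda).
\end{equation}
For $t\leq0$, set $x_t=x_1$ and $g_t=0$; at these times $s_t=0$ and $\varepsilon_t=-G_1$. Lines 3 and 4 of Algorithm \ref{alg} then give, for $t\geq1$,
\begin{equation}\label{eq:average}
	\bar m_t=(1-\gamma)g_t+\gamma m_{t-1}=\sum_{k\geq0}w_kg_{t-k},
\end{equation}
where $w_0=1-\gamma$ and $w_k=\gamma(1-\beta)\beta^{k-1}$ for $k\geq1$ (with $0^0=1$). These weights are non-negative and sum to one. Summing geometric series and using $\gamma\leq\beta$, we find
\begin{align}
	\sum_{k\geq0}kw_k&=\frac{\gamma}{1-\beta},\label{eq:delay}\\
	\sum_{k\geq0}w_k^2&=(1-\gamma)^2+\gamma^2\frac{1-\beta}{1+\beta}
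	\leq(1-\gamma)^2+\gamma^2\frac{1-\gamma}{1+\gamma}=\frac{1-\gamma}{1+\gamma}.\label{eq:squares}
\end{align}
The first quantity is the mean delay. The second governs the size of the \emph{averaged noise}
\begin{equation}\label{eq:n}
	n_t=\sum_{k\geq0}w_k\varepsilon_{t-k}=\sum_{k=0}^{t-1}w_k\varepsilon_{t-k}-\gamma\beta^{t-1}G_1,\qquad t\geq1.
\end{equation}

\section{Main results}\label{sec:results}

\subsection{Technical lemmas}

The first lemma is deterministic: the vectors $g_1,\ldots,g_T$ in it may be arbitrary.

\begin{lemma}\label{le:path}
	Under Assumptions \ref{ass:smooth} and \ref{ass:bound}, if $2L\eta_u\leq1-\beta$, then every run of UAdam satisfies
	\begin{equation}\label{eq:path}
		\eta_l\|G\|_T^2\leq2\big(f(x_1)-f_\ast\big)+(1+\gamma)\eta_u\|n\|_T^2.
	\end{equation}
\end{lemma}

\begin{proof}
	Since $s_t=-\eta_t\bar m_t$, expanding the square shows that
	\[
		\begin{split}
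			2\langle G_t,s_t\rangle
			&=\|\sqrt{\eta_t}(\bar m_t-G_t)\|^2-\|\sqrt{\eta_t}G_t\|^2-\|s_t/\sqrt{\eta_t}\|^2\\
			&\leq\eta_u\|\bar m_t-G_t\|^2-\eta_l\|G_t\|^2-\|s_t\|^2/\eta_u.
		\end{split}
	\]
	Insert this into \eqref{eq:smooth}, use $L\leq1/(2\eta_u)$, and sum over $t$ to get
	\begin{equation}\label{eq:descent}
		\eta_l\|G\|_T^2+\frac{\|s\|_T^2}{2\eta_u}\leq2\big(f(x_1)-f_\ast\big)+\eta_u\|\bar m-G\|_T^2.
	\end{equation}
	By \eqref{eq:average} and \eqref{eq:n},
	\[
		\bar m_t-G_t=n_t+\sum_{k\geq1}w_k(G_{t-k}-G_t).
	\]
	Here $\|G_{t-k}-G_t\|\leq L\|s_{t-1}+\cdots+s_{t-k}\|$. Delaying the sequence $s$ does not increase $\|s\|_T$, because $s_t=0$ for $t\leq0$. Hence $\|(G_{t-k}-G_t)_t\|_T\leq kL\|s\|_T$, and the triangle inequality with \eqref{eq:delay} yields
	\[
		\|\bar m-G\|_T\leq\|n\|_T+\frac{\gamma L}{1-\beta}\|s\|_T\leq\|n\|_T+\gamma\frac{\|s\|_T}{2\eta_u}.
	\]
	As $(a+\gamma b)^2\leq(1+\gamma^2)(a^2+b^2)\leq(1+\gamma)a^2+2b^2$, it follows that
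	\[
		\eta_u\|\bar m-G\|_T^2\leq(1+\gamma)\eta_u\|n\|_T^2+\frac{\|s\|_T^2}{2\eta_u}.
	\]
	When this is substituted into \eqref{eq:descent}, the terms in $s$ cancel and \eqref{eq:path} remains.
\end{proof}

The second lemma is the only place where the assumptions on the noise are used.

\begin{lemma}\label{le:noise}
	Under Assumptions \ref{ass:smooth}--\ref{ass:weak} and \ref{ass:bound}, $\E\|G\|_T^2$ is finite and
	\begin{equation}\label{eq:noise}
		(1+\gamma)\E\|n\|_T^2\leq\frac{\gamma^2\|G_1\|^2}{1-\beta}+(1-\gamma)\big(D_0T+D_1\E\|G\|_T^2\big).
	\end{equation}
\end{lemma}

\begin{proof}
	If $g_1,\ldots,g_{t-1}$ are square integrable, then so are $x_t$, $G_t$ and $g_t$, by Assumptions \ref{ass:bound}, \ref{ass:smooth} and \ref{ass:weak} in turn. By induction, all of them are.

	By Assumption \ref{ass:unbiased}, $\varepsilon_1,\ldots,\varepsilon_T$ are martingale differences. They are therefore orthogonal in mean square to each other and to the constant $G_1$. Applying the Pythagorean theorem to \eqref{eq:n}, and then \eqref{eq:squares}, we obtain
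	\[
		\begin{split}
			\E\|n\|_T^2
			&=\sum_{t=1}^T\Big(\gamma^2\beta^{2(t-1)}\|G_1\|^2+\sum_{k=0}^{t-1}w_k^2\,\E\|\varepsilon_{t-k}\|^2\Big)\\
			&\leq\frac{\gamma^2\|G_1\|^2}{1-\beta^2}+\frac{1-\gamma}{1+\gamma}\,\E\|\varepsilon\|_T^2.
		\end{split}
	\]
	Now multiply by $1+\gamma$, and use $\gamma\leq\beta$ and Assumption \ref{ass:weak}.
\end{proof}

\subsection{Convergence of UAdam in the non-convex setting}

\begin{theorem}\label{th:main}
	Under Assumptions \ref{ass:smooth}--\ref{ass:weak} and \ref{ass:bound}, suppose that
	\begin{equation}\label{eq:conditions}
		2L\eta_u\leq1-\beta\qquad\text{and}\qquad 2(1-\beta)(1+\beta\lambda)D_1\eta_u\leq\eta_l.
	\end{equation}
	Then, for every $T\geq1$, the iterates of UAdam satisfy
	\begin{equation}\label{eq:main}
		\begin{split}
			\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\leq{}&\frac{4\big(f(x_1)-f_\ast\big)}{\eta_lT}+\frac{2\gamma^2\eta_u\|\nabla f(x_1)\|^2}{(1-\beta)\eta_lT}\\
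			&+\frac{2(1-\beta)(1+\beta\lambda)D_0\eta_u}{\eta_l}.
		\end{split}
	\end{equation}
\end{theorem}

\begin{proof}
	Take expectations in \eqref{eq:path} and apply \eqref{eq:noise}. Since $\E\|G\|_T^2$ is finite, we may collect its multiples on the left:
	\[
		\big(\eta_l-(1-\gamma)D_1\eta_u\big)\E\|G\|_T^2\leq2\big(f(x_1)-f_\ast\big)+\frac{\gamma^2\eta_u\|G_1\|^2}{1-\beta}+(1-\gamma)\eta_uD_0T.
	\]
	By \eqref{eq:gamma} and \eqref{eq:conditions}, the coefficient on the left is at least $\eta_l/2$. Dividing by $\eta_lT/2$ gives \eqref{eq:main}.
\end{proof}

The theorem of Jiang \emph{et al.} is a special case. We state it with the explicit bound reached at the end of their proof, in which the random initial error $\|m_1-\nabla f(x_1)\|^2$ is to be read in expectation.

\begin{corollary}[{\cite[Theorem 4.1]{UAdam}}]\label{co:source}
	Under Assumptions \ref{ass:smooth}--\ref{ass:weak} and \ref{ass:bound}, suppose that
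	\begin{gather*}
		0<1-\beta\leq\min\Big\{\frac{\eta_l}{2(2+\lambda)D_1\eta_u},1\Big\},\\
		\eta_u\leq\min\bigg\{\frac{\sqrt[3]{\eta_l}}{2\sqrt[3]{D_1L^2}},\sqrt[3]{\frac{(1-\beta)^2\eta_l}{4L^2}},\sqrt{\frac{\eta_l}{2L}}\bigg\}.
	\end{gather*}
	Then
	\[
		\begin{split}
			\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\leq{}&\frac{4\big(f(x_1)-f_\ast\big)}{\eta_lT}+\frac{2(1-\tilde\lambda)\eta_u\,\E\|m_1-\nabla f(x_1)\|^2}{(1-\beta)\eta_lT}\\
			&+\frac{2(1-\beta)(1+\lambda)D_0\eta_u}{\eta_l}\\
			={}&\mathcal{O}(1/T)+\mathcal{O}\big((1-\beta)D_0\big).
		\end{split}
	\]
\end{corollary}

\begin{proof}
	The middle bound on $\eta_u$ gives $4L^2\eta_u^2\leq(1-\beta)^2\eta_l/\eta_u\leq(1-\beta)^2$, which is the first condition in \eqref{eq:conditions}. The bound on $1-\beta$ gives the second, since $1+\beta\lambda\leq2+\lambda$. Thus \eqref{eq:main} holds. Each of its terms is at most the corresponding term above, because $\beta\lambda\leq\lambda$ and, by Jensen's inequality with $\E[m_1-G_1]=-\beta G_1$,
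	\[
		\gamma^2\|G_1\|^2\leq(1-\tilde\lambda)\beta^2\|G_1\|^2\leq(1-\tilde\lambda)\E\|m_1-G_1\|^2.\qedhere
	\]
\end{proof}

\begin{remark}
	The first and third bounds on $\eta_u$ were not used, and the middle one was used with a factor $\sqrt{\eta_u/\eta_l}$ to spare. The ratio $\eta_u/\eta_l$ is absent from our stepsize condition because the lag and the gain from descent are both measured by $\|s\|_T$. Setting $D_0=0$ recovers the $\mathcal{O}(1/T)$ rate of \cite[Corollary 4.1]{UAdam} under the strong growth condition.
\end{remark}

Since Lemma \ref{le:path} holds for arbitrary inputs, it also applies to biased gradients. We illustrate this with the bias model that Ajalloeian and Stich \cite{biased} studied for SGD.

\begin{corollary}\label{co:bias}
	Let Assumptions \ref{ass:smooth} and \ref{ass:bound} hold, and suppose that $b_t=\E_t[\varepsilon_t]$ satisfies
	\[
		\|b_t\|^2\leq B_0+B_1\|G_t\|^2,\qquad \E_t\|\varepsilon_t-b_t\|^2\leq D_0+D_1\|G_t\|^2
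	\]
	for $t\geq1$, with non-negative constants. Put $C_i=(1-\gamma)D_i+2B_i$ for $i=0,1$. If $2L\eta_u\leq1-\beta$ and $4C_1\eta_u\leq\eta_l$, then
	\[
		\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\leq\frac{4\big(f(x_1)-f_\ast\big)}{\eta_lT}+\frac{4\gamma^2\eta_u\|\nabla f(x_1)\|^2}{(1-\beta)\eta_lT}+\frac{4C_0\eta_u}{\eta_l}.
	\]
\end{corollary}

\begin{proof}
	Write $n_t=n_t'+\sum_{k=0}^{t-1}w_kb_{t-k}$. As the weights sum to one, the triangle inequality gives $\|n\|_T\leq\|n'\|_T+\|b\|_T$, so $\|n\|_T^2\leq2\|n'\|_T^2+2\|b\|_T^2$. The proof of Lemma \ref{le:noise}, applied to the martingale differences $\varepsilon_t-b_t$, shows that $\E\|G\|_T^2$ is finite and that $n'$ satisfies \eqref{eq:noise}. Therefore
	\[
		(1+\gamma)\E\|n\|_T^2\leq\frac{2\gamma^2\|G_1\|^2}{1-\beta}+2C_0T+2C_1\E\|G\|_T^2.
	\]
	Insert this into the expectation of \eqref{eq:path}, use $2C_1\eta_u\leq\eta_l/2$, and divide by $\eta_lT/2$.
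\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence of UAdam rests on two properties of its momentum weights. Their mean delay is at most $1/(1-\beta)$, so that for $2L\eta_u\leq1-\beta$ the descent inequality absorbs the lag on every trajectory. Their squares sum to at most $(1-\beta)(1+\lambda)$, so that averaging reduces the variance of the noise by this factor. The learning rates play no part in the orthogonality argument, which explains why their correlation with the noise is harmless and why no condition on the second-order momentum factor is needed. Like the original analysis, ours relies on the two-sided bound of Assumption \ref{ass:bound}.

\begin{thebibliography}{99}

\bibitem[Ajalloeian and Stich, 2020]{biased}
Ajalloeian, A. and Stich, S.~U. (2020).
\newblock On the convergence of {SGD} with biased gradients.
\newblock {\em arXiv preprint arXiv:2008.00051}.

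\bibitem[Cutkosky and Mehta, 2020]{Cutkosky}
Cutkosky, A. and Mehta, H. (2020).
\newblock Momentum improves normalized {SGD}.
\newblock In {\em International Conference on Machine Learning}. arXiv:2002.03305.

\bibitem[Dozat, 2016]{NAdam}
Dozat, T. (2016).
\newblock Incorporating {N}esterov momentum into {A}dam.
\newblock In {\em International Conference on Learning Representations, Workshop Track}.

\bibitem[Guo et~al., 2021]{guo}
Guo, Z., Xu, Y., Yin, W., Jin, R., and Yang, T. (2021).
\newblock A novel convergence analysis for algorithms of the {A}dam family.
\newblock In {\em 13th Annual Workshop on Optimization for Machine Learning}. arXiv:2112.03459. Extended version: arXiv:2104.14840.

\bibitem[Jiang et~al., 2023]{UAdam}
Jiang, Y., Liu, J., Xu, D., and Mandic, D.~P. (2023).
\newblock {UAdam}: Unified {A}dam-type algorithmic framework for non-convex stochastic optimization.
\newblock {\em arXiv preprint arXiv:2305.05675}.

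\bibitem[Kingma and Ba, 2015]{Adam}
Kingma, D. and Ba, J. (2015).
\newblock Adam: A method for stochastic optimization.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Li et~al., 2023]{LiRakhlin}
Li, H., Rakhlin, A., and Jadbabaie, A. (2023).
\newblock Convergence of {A}dam under relaxed assumptions.
\newblock In {\em Advances in Neural Information Processing Systems}. arXiv:2304.13972.

\bibitem[Li et~al., 2021]{PAGE}
Li, Z., Bao, H., Zhang, X., and Richt{\'a}rik, P. (2021).
\newblock {PAGE}: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
\newblock In {\em International Conference on Machine Learning}.

\bibitem[Liu et~al., 2020]{LiuGaoYin}
Liu, Y., Gao, Y., and Yin, W. (2020).
\newblock An improved analysis of stochastic gradient descent with momentum.
\newblock In {\em Advances in Neural Information Processing Systems}. arXiv:2007.07989.

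\bibitem[Luo et~al., 2019]{AdaBound}
Luo, L., Xiong, Y., Liu, Y., and Sun, X. (2019).
\newblock Adaptive gradient methods with dynamic bound of learning rate.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Ma and Yarats, 2019]{QHM}
Ma, J. and Yarats, D. (2019).
\newblock Quasi-hyperbolic momentum and {A}dam for deep learning.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Nesterov, 2004]{Nesterov}
Nesterov, Y. (2004).
\newblock {\em Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer Academic Publishers.

\bibitem[Reddi et~al., 2018]{Reddi}
Reddi, S.~J., Kale, S., and Kumar, S. (2018).
\newblock On the convergence of {A}dam and beyond.
\newblock In {\em International Conference on Learning Representations}.

\bibitem[Stich and Karimireddy, 2019]{Stich}
Stich, S.~U. and Karimireddy, S.~P. (2019).
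\newblock The error-feedback framework: Better rates for {SGD} with delayed gradients and compressed communication.
\newblock {\em arXiv preprint arXiv:1909.05350}.

\bibitem[Wang et~al., 2017]{Wangmengdi}
Wang, M., Fang, E., and Liu, H. (2017).
\newblock Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions.
\newblock {\em Mathematical Programming}, 161:419--449.

\end{thebibliography}

\end{document}
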